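\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cens}{\one_{\rm cens}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Se}{\widetilde S}
\newcommand{\Ie}{\widetilde{\mathcal I}}
\newcommand{\pl}{\mathrm{pl}_n}
\newcommand{\Wh}{\widehat W_n}
\newcommand{\eps}{\varepsilon}

\title{Efficient estimation of GLMs with an interval-censored covariate without exact observations or separated inspections}
\author{Claude}
\date{Autonomous unpublished manuscript}

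\begin{document}
\maketitle

\textbf{\large Abstract}\\
The GELc estimator of Toloba, Langohr and G\'omez Melis fits a generalized linear model with an interval-censored covariate of unknown distribution. Its asymptotic normality has so far rested on an unverified rate of convergence for the augmented Turnbull estimator, and on independence between the censored covariate and the other covariates. We remove the first assumption and replace the second by an exponential tilt model. Under conditions on the data-generating process alone, we prove that the estimator is asymptotically normal and attains the semiparametric efficiency bound. The covariate need never be observed exactly, inspections may be arbitrarily close, and the covariate distribution need not have a density. We also show that, under our conditions, the earlier rate assumption fails and the earlier covariance matrix is too small whenever censoring occurs and the covariate has an effect. The profile likelihood gives valid standard errors and tests. The main step is a maximum principle that bounds the least favourable direction.

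\section{Introduction}

A covariate is interval-censored when the data supply two bounds in place of its value. The typical case is the time elapsed since an event that only a laboratory test can reveal. G\'omez et al.\ (2003), for instance, related the viral load of HIV patients entering a trial to the time since their previous therapy had failed, and that failure could only be placed between two clinic visits. In such a study the covariate is never recorded exactly, and nothing prevents two visits from being close together.

When the censored variable is the response, efficiency of maximum likelihood is well understood; see Huang (1996), Huang and Wellner (1997) and Zeng et al.\ (2016). The last paper allows any number of inspections. It requires consecutive inspections to be at least a fixed distance apart, with twice differentiable densities, and the baseline cumulative hazard to be continuously differentiable. Without separation the information equation becomes singular. Geskus and Groeneboom (1999) overcame this difficulty for smooth functionals in the one-sample problem with two inspections.

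Less is known for censored covariates. G\'omez et al.\ (2003) treated a covariate with finite support. Sizelove et al.\ (2024) developed large-sample theory for a normal linear model in which the censored event time follows a Cox model. For generalized linear models (GLMs) with an unspecified covariate distribution $W_0$, Toloba et al.\ (2026) introduced the GELc estimator $\hat\theta_n$, which profiles out the distribution by an augmented Turnbull estimator $\Wh(\cdot;\theta)$. Their main result (Theorem 4) assumes that the censored covariate is independent of the others and that
\begin{equation}\label{eq:old}
\sup_{\theta\in\Theta}\sup_{z}|\Wh(z;\theta)-W_0(z)|=o_p(n^{-1/4}).
\end{equation}
It concludes that $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically $N(0,\mathcal I^{-1})$, where $\mathcal I$ is the Fisher information for known $W_0$. Condition \eqref{eq:old} is left unproved.

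In this article, we obtain the limit law of the same estimator with no hypothesis on $\Wh$, and we allow the censored covariate to depend on the others. The limit is $N(0,\Ie^{-1})$, where $\Ie$ is the efficient information. The result covers pure interval censoring with any number of inspections, separated or not, as well as partly exact data. The distribution $W_0$ has compact support, is continuous and dominates a multiple of Lebesgue measure, but no smoothness is required of it. We know of no earlier efficiency theorem for a censored covariate under inspections that can be arbitrarily close. We also prove that \eqref{eq:old} fails and $\Ie\neq\mathcal I$ as soon as there is censoring and the covariate effect is nonzero. The theorem therefore could not have been reached by verifying \eqref{eq:old}.

Section~\ref{s:model} sets out the model and Section~\ref{s:gelc} the estimator. Section~\ref{s:info} constructs the efficient score, and Section~\ref{s:asym} contains the main theorem. Section~\ref{s:ex} gives examples, including one where GELc is inconsistent, and Section~\ref{s:disc} discusses what remains open. The proofs are in Appendix~A.

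\section{Notation and model specification}\label{s:model}

Let $Y$ be the response, $X$ a vector of observed covariates with law $P_X$, and $Z$ the censored covariate, rescaled to have support $\Omega=[0,1]$. Given $(X,Z)=(x,z)$, the response has the positive density
\[
f_\theta(y|x,z)=f_*(y;\phi)\exp\big[\{y\psi(\eta)-\mathcal K(\psi(\eta))\}/\phi\big],\qquad \eta=\alpha+\beta'x+\gamma z,
\]
with respect to a measure $\nu$. The family is nondegenerate, and the function $\psi$, determined by the link, has a nonvanishing derivative. We observe $O=(Y,X,C)$, where $C$ is either $\{Z\}$ (an exact observation) or an interval $c=(l,r]$ containing $Z$ (a censored observation). Intervals with $l=0$ include the point $0$, and $|c|=r-l>0$.

\begin{assumption}\label{A1}
$Y$ and $C$ are independent given $(X,Z)$.
\end{assumption}

\begin{assumption}\label{A2}
There are measures $M_x$ on intervals such that, for all $(x,z)$, given $X=x$ and $Z=z$, an interval is reported according to $\one\{z\in c\}M_x(dc)$, and the exact value is reported with the remaining probability $\pi(x,z)=1-M_x\{c:z\in c\}$.
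\end{assumption}
This is the usual noninformative censoring condition (Oller et al., 2004). If inspections are independent of $Z$ given $X$, then $M_x$ is the mean counting measure of the intervals into which they cut $\Omega$. Neither $M_x$ nor $P_X$ is known, and only the interval that contains $Z$ is recorded.

\begin{assumption}\label{A3}
Given $X=x$, the law of $Z$ is $v_\theta(x,z)\,dW(z)/a_{\theta,W}(x)$. Here $W$ is an unknown distribution, $v_\theta(x,z)=\exp\{\vartheta'T(x,z)\}$ for a known function $T$, and $a_{\theta,W}(x)=\int v_\theta(x,z)\,dW(z)$.
\end{assumption}
Odds ratio models of this kind were used for missing covariates by Chen (2004). The choice $T(x,z)=zx$ lets $X$ contain confounders. Omitting $\vartheta$ gives the independence model of Toloba et al.\ (2026).

Put $\theta=(\alpha,\beta',\gamma,\phi,\vartheta')'$, without $\phi$ if it is known, and $k_\theta=f_\theta v_\theta$. Up to terms free of $(\theta,W)$, the loglikelihood is
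\begin{equation}\label{eq:lik}
\ell_n(\theta,W)=\sum_{i=1}^n\log p_{\theta,W}(O_i),\qquad
p_{\theta,W}(O)=\frac{\int_C k_\theta(Y,X,z)\,dW(z)}{a_{\theta,W}(X)}.
\end{equation}

We use the following conditions. All bounds in them are uniform in $x$.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item The observations are i.i.d.\ and satisfy Assumptions \ref{A1}--\ref{A3} at $(\theta_0,W_0)$, with $\theta_0$ interior to a compact convex set $\Theta$. The function $T$ and its first three $z$-derivatives are bounded. The derivatives of $\log f_\theta$ in $(\theta,z)$ of orders one to three are bounded by a function $b(y)\ge1$ such that $\E[e^{\eps b(Y)}|X=x,Z=z]$ is bounded for some $\eps>0$.
\item The law of $(Y,X,Z)$ under $(\theta,W)$ is the true law only if $(\theta,W)=(\theta_0,W_0)$. With $\cS=\partial_\theta\log k_\theta|_{\theta_0}$, the variable $\xi'\cS(Y,X,Z)$ is almost surely a function of $X$ plus a function of $Z$ only if $\xi=0$.
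\item $W_0$ is continuous, and $W_0(c)\ge\underline w|c|$ for some $\underline w>0$ and all intervals $c$.
\item One of the following holds, for some constant $K$.
\begin{enumerate}[leftmargin=2em]
\item[(P)] \emph{Pure interval censoring.} We have $\pi\equiv0$. Apart from a possible atom at $\Omega$, the measure $M_x$ has bounded densities $m_0(r)$ on the intervals $[0,r]$, $m_1(l)$ on the intervals $(l,1]$, and $m(l,r)$ on the others. These may depend on $x$. The functions $m_0$ and $m_1$ are Lipschitz. Extended symmetrically, $m$ is Lipschitz on some strip around the diagonal, and $\int_0^1|m(t,z)-m(t',z)|\,dz\le K|t-t'|$. Finally,
\[
\rho(t):=m_0(t)+\int_0^tm(l,t)\,dl\ \ge\ \rho_0>0\qquad(0\le t\le1).
\]
\item[(E)] \emph{Partly exact data.} We have $\pi\ge\pi_0>0$, and $M_x\{|c|\le\delta\}\le K\delta$ for all $\delta>0$.
\end{enumerate}
\end{enumerate}

For bounded $X$, (C1) holds in normal, logistic, Poisson and log-link gamma regression, with $b$ a multiple of $1+y^2$, $1$, $1+y$ and $1+y+|\log y|$, respectively. Condition (C2) concerns uncensored data only. If $\vartheta$ is absent or $T=zx$, it says that ${\rm Var}(X)$ is nonsingular. In (P), $\rho(t)$ is the intensity of inspections at $t$, and $m$ may be positive on the diagonal. In (E), the endpoints may have discrete or singular distributions.

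\section{The GELc estimator}\label{s:gelc}

The observed endpoints and exact values cut $\Omega$ into cells $I_j$, with each exact value forming a cell of its own. These are the augmented Turnbull intervals. Let $\mathcal W_n$ be the set of distributions that are uniform within each cell, and define
\[
\pl(\theta)=\max_{W\in\mathcal W_n}\ell_n(\theta,W).
\]
Let $\Wh(\cdot;\theta)$ be any distribution attaining this maximum, and let $\hat\theta_n$ be any maximizer of $\pl$ over $\Theta$. Both exist by compactness.

If $\bar k_{ij}$ and $\bar v_{ij}$ are the averages over $I_j$ of $\one\{z\in C_i\}k_\theta(Y_i,X_i,z)$ and $v_\theta(X_i,z)$, the cell masses of $\Wh(\cdot;\theta)$ satisfy
\[
\hat w_j\sum_{i=1}^n\frac{\bar v_{ij}}{\sum_{j'}\hat w_{j'}\bar v_{ij'}}
=\sum_{i=1}^n\frac{\hat w_j\bar k_{ij}}{\sum_{j'}\hat w_{j'}\bar k_{ij'}}.
\]
When $\vartheta$ is absent, the left side is $n\hat w_j$. These are then the self-consistent equations of Toloba et al.\ (2026), and $\hat\theta_n$ is their GELc estimator, understood as a global maximizer. We keep the name for the tilted model.

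\section{Efficient score and information}\label{s:info}

For a function $g(y,x,z)$, put $Ag=\E[g|O]-\E[g|X]$. The score for $\theta$ is $S=A\cS$, and $\mathcal I=\E[SS']$. The score of the path $(1+th)\,dW_0$, for a function $h$ of $z$, is $Ah$. On functions $e(O)$ with $\E[e|X]=0$, the adjoint of $A:L_2(W_0)\to L_2$ is
\[
A^*e(z)=\int u_e(x,z)\,P_X(dx),\qquad
u_e(x,z)=\frac{v_{\theta_0}(x,z)}{a_{\theta_0,W_0}(x)}\,\E[e|X=x,Z=z].
\]

\begin{theorem}\label{thm:lfd}
Under (C1)--(C4), there is a bounded vector function $h_0$ on $\Omega$ such that $\Se=A(\cS-h_0)$ satisfies $A^*\Se(z)=0$ for every $z\in\Omega$. Under (E), $h_0$ has bounded variation. The matrix $\Ie=\E[\Se\Se']$ is positive definite.
\end{theorem}

Thus $\Se$ is orthogonal to all scores for $W$, and it is itself the score of the submodel $t\mapsto(\theta_0+t,(1-t'h_0)\,dW_0)$. Hence $\Ie^{-1}$ is the semiparametric efficiency bound.

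Boundedness of $h_0$ is the delicate point. Under (P), the equation $A^*Ah=A^*S$ is of the first kind, and differentiating it produces kernels that blow up on short intervals. We regularize the equation and examine its solution at a point of maximum modulus. Estimates at an extremum were used by Geskus and Groeneboom (1999) for the one-sample equation. Here the kernel involves the response and $W_0$ need not be differentiable, so we argue directly with posterior means. The proof is in Appendix~\ref{app:lfd}.

\section{Asymptotic properties of the GELc estimator}\label{s:asym}

We write $\|\cdot\|_\infty$ for the supremum norm on $\Omega$ and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. The next theorem takes the place of \eqref{eq:old}.

\begin{theorem}\label{thm:rate}
Under (C1)--(C4), $\hat\theta_n\xrightarrow{p}\theta_0$. For any random sequence $\theta_n\xrightarrow{p}\theta_0$, the estimator $W_n=\Wh(\cdot;\theta_n)$ satisfies $\|W_n-W_0\|_\infty\xrightarrow{p}0$, and
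\begin{align*}
\|W_n-W_0\|_2&=O_p\big(n^{-1/3}(\log n)^{1/6}+|\theta_n-\theta_0|\big)&&\text{under (P)},\\
\|W_n-W_0\|_\infty&=O_p\big(n^{-1/2}+|\theta_n-\theta_0|\big)&&\text{under (E)}.
\end{align*}
\end{theorem}

These rates agree with the one-sample rates in Geskus and Groeneboom (1999) and Huang (1999). The proof is in Appendix~\ref{app:rate}. We can now state the main result.

\begin{theorem}\label{thm:main}
Under (C1)--(C4), the GELc estimator is asymptotically efficient:
\[
\sqrt n(\hat\theta_n-\theta_0)=\Ie^{-1}\frac1{\sqrt n}\sum_{i=1}^n\Se(O_i)+o_p(1)\ \xrightarrow{d}\ N(0,\Ie^{-1}).
\]
Moreover, for every random sequence $t_n\xrightarrow{p}0$,
\begin{equation}\label{eq:profile}
\pl(\theta_0+t_n)-\pl(\theta_0)=t_n'\sum_{i=1}^n\Se(O_i)-\frac n2\,t_n'\Ie t_n+o_p\big\{(1+\sqrt n|t_n|)^2\big\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under (C1)--(C4), $2\{\pl(\hat\theta_n)-\pl(\hat\theta_n+\xi/\sqrt n)\}\xrightarrow{p}\xi'\Ie\xi$ for each fixed $\xi$, so $\Ie$ can be estimated consistently by polarization. The profile likelihood ratio statistic for a true affine hypothesis of codimension $j$ converges in distribution to $\chi^2_j$.
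\end{corollary}

The proofs, in Appendix~\ref{app:main}, use the two-sided bound on the profile likelihood due to Murphy and van der Vaart (2000). The direction $h_0$ is carried from $W_0$ to $\Wh$ by a quantile transformation, as in Huang (1996), and the bias is controlled through the linearity of mixtures in $W$, as in van der Vaart (1996). The further work concerns the short intervals, on which the likelihood is not bounded away from zero.

The following result compares Theorem~\ref{thm:main} with Theorem 4 of Toloba et al.\ (2026). It is proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop}
Assume (C1)--(C4) with $\vartheta$ absent. If $\gamma_0\ne0$ and censoring has positive probability, then $\Ie^{-1}-\mathcal I^{-1}$ is positive semidefinite and nonzero. Moreover, the left side of \eqref{eq:old} does not converge to zero in probability.
\end{proposition}

Standard errors computed with $W$ held fixed are therefore too small for some linear combinations of the parameters, even in the limit. This is in line with the simulations of Toloba et al.\ (2026), although their covariate is unbounded. In their gamma model with $\gamma_0=-0.05$, $\phi_0=0.02$ and the widest intervals, nominal 95\% intervals for $\gamma$ have coverage $0.85$, $0.88$ and $0.88$ at $n=100$, $300$ and $500$.

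\section{Illustrative examples}\label{s:ex}

\subsection{Inspection schemes}

Suppose that visits follow a Poisson process whose rate $\lambda=\lambda(x)$ is bounded away from zero and infinity. Then
\[
m_0(r)=\lambda e^{-\lambda r},\qquad m(l,r)=\lambda^2e^{-\lambda(r-l)},\qquad m_1(l)=\lambda e^{-\lambda(1-l)},\qquad \rho\equiv\lambda,
\]
so (P) holds. The number of visits is unbounded, the gaps are arbitrarily short, and no value is exact. Condition (P) also holds for two independent uniform inspections, where $m\equiv\rho\equiv2$, and for the same pair conditioned on a gap of at least $\delta<1/2$. It holds for current status data with a positive Lipschitz inspection density. A fixed grid of visits or a detection limit satisfies (E) if a random validation subsample is measured exactly.

\subsection{A detection limit without validation data}

Condition (C4) cannot simply be omitted. Let $Y|Z\sim N(\alpha_0+\gamma_0Z,\phi_0)$ with $\gamma_0>0$, and let $W_0$ have density $(1+2z)/2$. Suppose that $Z$ is exact above $1/2$ and is otherwise reported as $[0,1/2]$. Conditions (C1)--(C3) hold. Since $[0,1/2]$ is a single cell, GELc treats the corresponding responses as draws from $\bar f_\theta(y)=2\int_0^{1/2}f_\theta(y|z)\,dz$.

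Their score for $\alpha$ at $\theta_0$ is $-(\log\bar f_{\theta_0})'(y)$. It is nonconstant, and it is nondecreasing because $\bar f_{\theta_0}$ is a convolution of log-concave densities. Its mean given $Z=z$ is therefore strictly increasing in $z$, and it averages to zero under the uniform law on $[0,1/2]$. Under the increasing density of $W_0$ the average is positive. The exact observations have mean score zero. By the uniform law of large numbers, with probability tending to one the score equation has no root in some fixed neighbourhood of $\theta_0$. Hence GELc is inconsistent.

\section{Discussion}\label{s:disc}

GELc is efficient under both censoring regimes considered here, and its precision should be assessed from the profile likelihood. This requires only a few further maximizations over the cell masses at fixed values of $\theta$.

The results have several limits. They concern global maximizers and do not address the convergence of the alternating algorithm. The support of $Z$ is compact, and (C3) excludes densities that vanish at an endpoint. The tilt model does not contain the Cox model of Sizelove et al.\ (2024). Finally, they do not cover regions reached by neither inspections nor exact values. Section~\ref{s:ex} shows that a different estimator is needed there; Kong and Nan (2016) give one for detection limits under an accelerated failure time model for the covariate.

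\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Chen, H. Y. (2004). Nonparametric and semiparametric models for missing covariates in parametric regression. \emph{J. Amer. Statist. Assoc.} 99, 1176--1189.
\item Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. \emph{Ann. Statist.} 27, 627--674.
\item G\'omez, G., Espinal, A. and Lagakos, S. W. (2003). Inference for a linear regression model with an interval-censored covariate. \emph{Stat. Med.} 22, 409--425.
\item Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.
\item Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. \emph{Statist. Sinica} 9, 501--519.
\item Huang, J. and Wellner, J. A. (1997). Interval censored survival data: a review of recent progress. In \emph{Proceedings of the First Seattle Symposium in Biostatistics}. Springer.
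\item Kong, S. and Nan, B. (2016). Semiparametric approach to regression with a covariate subject to a detection limit. \emph{Biometrika} 103, 161--174.
\item Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95, 449--465.
\item Oller, R., G\'omez, G. and Calle, M. L. (2004). Interval censoring: model characterizations for the validity of the simplified likelihood. \emph{Canad. J. Statist.} 32, 315--326.
\item Sizelove, R., Zeng, D. and Lin, D.-Y. (2024). Semiparametric linear regression with an interval-censored covariate in the atherosclerosis risk in communities study. \emph{Ann. Appl. Stat.} 18, 2295--2306.
\item Toloba, A., Langohr, K. and G\'omez Melis, G. (2026). Semiparametric estimation of GLMs with interval-censored covariates via an augmented Turnbull estimator. arXiv:2601.08996.
\item van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. \emph{Ann. Statist.} 24, 862--878.
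\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
\item Zeng, D., Mao, L. and Lin, D. Y. (2016). Maximum likelihood estimation for semiparametric transformation models with interval-censored data. \emph{Biometrika} 103, 253--271.
\end{list}

\appendix
\section*{Appendix A}
\stepcounter{section}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Preliminary bounds}

Let $P$ and $\Pn$ be the true and empirical laws of $O$, and let $\cens$ indicate a censored observation. Probabilities are outer probabilities where needed. The constant $K$ may change from line to line, and $\lesssim$ hides such a constant.

Dividing $v_\theta$ by $a_{\theta_0,W_0}(x)$ changes neither $p_{\theta,W}$ nor $\cS$, so we assume $a_{\theta_0,W_0}\equiv1$. We write $k$, $v$ and $a_W$ when $\theta=\theta_0$, and we enlarge $b$ so that it bounds the derivatives of $\log k_\theta$. The functions $v_\theta$ and $a_{\theta,W}$ are bounded away from zero and infinity. Put
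\[
s=s(c)=W_0(c),\qquad dM=M_x(dc)P_X(dx),\qquad \langle g\rangle=\iint g\,d\nu\,dP_X .
\]
The bound $M_x\{|c|\le\delta\}\le K\delta$ holds under (P) as well as (E). It implies
\begin{equation}\label{eq:short}
\int|c|^{-3/4}M_x(dc)\le K,\qquad \int(|c|+\eps)^{-1}dM\lesssim\log(1/\eps)\quad(0<\eps<1/2).
\end{equation}

The letter $F$ denotes a function $Ke^{\delta b(y)}$, not always the same, in which $\delta>0$ can be made as small as desired by enlarging $K$ and, if $\theta$ varies, by confining $\theta$ to a small neighbourhood of $\theta_0$. Powers of $b$ and finite products of such functions are again bounded by an $F$. By (C1) and Assumption~\ref{A1}, $\E[F|X,Z]$ and $\E[F|X,C]$ are bounded. Hence, for $g\ge0$,
\begin{equation}\label{eq:int}
P[\cens F\,g(C)]\lesssim\int g\,s\,dM .
\end{equation}
In particular, $\cens F/s$ is integrable.

Over a distance $\delta$ in $z$, the kernel $k$ changes by a factor of at most $e^{\delta b}$. If $|c|>\delta$, each point of $c$ lies in a subinterval of length $\delta$, which has mass at least $\underline w\delta$. Whether $c$ is short or long, we obtain
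\begin{equation}\label{eq:sup}
\sup_{z\in c}k_\theta\le\frac F{s(c)}\int_ck\,dW_0 .
\end{equation}
Taking $c=\Omega$ shows that $\langle F\sup_zk\rangle<\infty$, which supplies the dominating functions used below.

We identify a signed measure $G$ on $\Omega$ with its distribution function and set
\[
\Delta_G(c)=|G(l)|+|G(r)|+|G(1)|+\|G\|_2,
\]
reading $G(l)$ as $0$ if $l=0$. If $|g|+|\partial_zg|\le Fk$, integration by parts and \eqref{eq:sup} give
\begin{equation}\label{eq:parts}
\Big|\int_cg\,dG\Big|\le F\,\frac{\Delta_G(c)}{s(c)}\int_ck\,dW_0 .
\end{equation}
Similarly, $|\int g\,dG|\lesssim|G(1)|+\|G\|_2$ if $g$ and $\partial_zg$ are bounded. This handles all normalizing factors.

Finally, let $\omega(t,s)=\min(t,t^2/s)$ for $t\ge0$. Then $\omega(t+t',s)\le4\omega(t,s)+4\omega(t',s)$, and
\begin{equation}\label{eq:omega}
s\min(1,t^2/s^2)\le\omega(t,s)\le t^{7/4}s^{-3/4}.
\end{equation}

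\begin{lemma}\label{l:br}
For $0<\eps<1/2$, a set of signed measures bounded in total variation can be split into at most $e^{K/\eps}$ classes with the following property. For each class there is a function $\Delta^*(c)$ such that any two members $G,G'$ satisfy
\[
\Delta_{G-G'}\le\Delta^*,\qquad |(G-G')(1)|+\|G-G'\|_2\lesssim\eps,\qquad\int\omega(\Delta^*+\eps,s)\,dM\lesssim\eps^2\log(1/\eps).
\]
\end{lemma}

\begin{proof}
For every probability measure $Q$, the monotone functions with values in $[0,1]$ are covered by $e^{K/\eps}$ brackets of $L_2(Q)$-size $\eps$, with $K$ universal (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this to the positive and negative parts of $G$. Take $Q$ to be the average of Lebesgue measure, the point mass at $1$, and the laws of $l$ and $r$ under the probability proportional to $dM/(|c|+\eps)$. If $D$ is the width of a bracket, put $\Delta^*=D(l)+D(r)+D(1)+\|D\|_2$. The last bound follows from \eqref{eq:short} and
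$\omega(t,s)\lesssim t^2/(|c|+\eps)+\eps\one\{|c|\le\eps\}$.
\end{proof}

Under (P), differentiating the identity $M_x\{c:t\in c\}=1$ gives
\begin{equation}\label{eq:flow}
\rho(t)=m_1(t)+\int_t^1m(t,r)\,dr .
\end{equation}
Thus (P) is invariant under the reflection $z\mapsto1-z$.

\begin{lemma}\label{l:coer}
Assume (P), fix $x$, and let $G$ be a signed measure on $\Omega$.
\begin{enumerate}[label=(\alph*)]
\item We have $\|G\|_2^2\lesssim\int G(c)^2M_x(dc)$, and $G=0$ if the right side vanishes.
\item Suppose $G(1)=0$, and define $dG^x=v\,(dG-\kappa\,dW_0)$ with $\kappa=\int v\,dG$. Then $G^x(1)=0$ and $|G(t)|\lesssim|G^x(t)|+\|G^x\|_2$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the definition of $\rho$,
\[
\rho_0G(t)^2\le m_0(t)G(t)^2+2\int_0^tm(l,t)\{G(t)-G(l)\}^2dl+K\int_0^tG(l)^2dl .
\]
Integrate in $t$ and apply Gronwall's inequality. If $\int G(c)^2M_x(dc)=0$, then $G$ is concentrated at $1$, and this atom vanishes because $M_x\{c:1\in c\}=1$.

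(b) The total mass is zero because $\int v\,dW_0=1$. Integration by parts gives
$G(t)-\kappa W_0(t)=G^x(t)/v(x,t)-\int_0^tG^x\,\partial_z(1/v)\,dz$.
At $t=1$ this yields $|\kappa|\lesssim\|G^x\|_2$, and the claim follows.
\end{proof}

Let $W_0^n\in\mathcal W_n$ have the same cell masses as $W_0$. For $W\in\mathcal W_n$ and bounded $h$, let $\Pi_Wh$ equal, on each cell of positive mass, the $W$-average of $h$ over that cell.

\begin{lemma}\label{l:mesh}
The mesh $\eta_n=\max_j|I_j|$ is $O_p(\log n/n)$. At each censored sample point,
$|\log p_{\theta,W_0^n}-\log p_{\theta,W_0}|\lesssim b\eta_n$. For every union $U$ of cells,
\[
\Big|\int_Uk_\theta\,(h-\Pi_Wh)\,dW\Big|\lesssim\|h\|_\infty\,b\,\eta_n\int_Uk_\theta\,dW,
\]
and the same holds with $v_\theta$ in place of $k_\theta$.
\end{lemma}

\begin{proof}
Under (E), an exact value falls in a given interval of length $\eps$ with probability at least $\eps/K$. Under (P), keep only intervals longer than a small fixed $\delta$. By \eqref{eq:flow} and (C3), the left endpoint then has density at least $\delta(\rho_0-K\delta)/K>0$ on $(0,1/2]$. The same holds for the right endpoint on $[1/2,1)$. A union bound over a grid of width $K\log n/n$ bounds $\eta_n$. The other claims hold because $k_\theta$ and $v_\theta$ vary by a factor of at most $e^{Kb\eta_n}$ on each cell, while $h-\Pi_Wh$ integrates to zero there.
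\end{proof}

We will also use a direct consequence of the formula
\[
u_e(x,z)=\int k(y,x,z)\Big\{\pi(x,z)e(y,x,\{z\})+\int\one\{z\in c\}e(y,x,c)M_x(dc)\Big\}\nu(dy).
\]
Let $e=A(\xi'\cS-h)$ with $h$ bounded, so that $|e|\le F$. Under (P), $u_e(x,\cdot)$ is Lipschitz, because the endpoints have bounded densities. Under (E), $\pi(x,\cdot)$ has bounded variation because $M_x$ has bounded mass, and so $u_e(x,\cdot)$ has bounded variation if $h$ does. These bounds are uniform in $x$ and depend on $h$ only through $\|h\|_\infty$, respectively $\|h\|_{BV}$, the sum of the supremum norm and the total variation.

\subsection{Proof of Theorem~\ref{thm:lfd}}\label{app:lfd}

\textbf{Pure interval censoring.}
We treat one coordinate of $\cS$ at a time.

\emph{Step 1: regularization.}
For $\lambda>0$, let $h_\lambda$ minimize $P\{A(\cS-h)\}^2+\lambda\int h^2dW_0$ over $L_2(W_0)$. Then
\begin{equation}\label{eq:tik}
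A^*A(h_\lambda-\cS)=-\lambda h_\lambda,\qquad\int h_\lambda\,dW_0=0,\qquad P(Ah_\lambda)^2\le4PS^2 .
\end{equation}
Put $G_\lambda(t)=\int_0^th_\lambda\,dW_0$. We have $\E[Ah_\lambda|X=x,C=c]=G_\lambda^x(c)/\int_cv\,dW_0$, so Jensen's inequality gives $\int G_\lambda^x(c)^2dM\le4PS^2$. By Lemma~\ref{l:coer},
\begin{equation}\label{eq:L2}
\sup_{\lambda>0}\|G_\lambda\|_2<\infty .
\end{equation}

Let $e=A(h_\lambda-\cS)$ and $u=A^*e$. By \eqref{eq:sup} and the Cauchy--Schwarz inequality, $|e|\le F|c|^{-1/2}$, with a constant depending on $\lambda$. So $u$ is bounded by \eqref{eq:short}, and we take the version $h_\lambda=-u/\lambda$. As $h_\lambda$ is bounded, $u$ is Lipschitz, and hence $h_\lambda$ is continuous. Consequently $e=e(l,r)$ extends continuously to $0\le l\le r\le1$. Here and below we suppress $(y,x)$.

Let $\Gamma_t$ be the measure with density $m(t,\cdot)$ on $(0,1)$, mass $m_0(t)$ at $0$ and mass $m_1(t)$ at $1$. Differentiation gives, for $0<t<1$,
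\begin{equation}\label{eq:der}
u'(t)=\Big\langle k(t)\Big\{\int_{(t,1]}e(t,r)\Gamma_t(dr)-\int_{[0,t)}e(l,t)\Gamma_t(dl)\Big\}\Big\rangle+R(t),
\end{equation}
where $R(t)=\langle\partial_zk(t)\int\one\{t\in c\}e(c)M_x(dc)\rangle$. By (P), the right side extends continuously to $[0,1]$. Thus $u$ and $h_\lambda$ are continuously differentiable.

\emph{Step 2: normalization.}
We claim that $\sup_\lambda\|h_\lambda\|_\infty<\infty$. Suppose instead that $\Lambda=\|h_\lambda\|_\infty\to\infty$ along a sequence. All $o(1)$ terms in this proof refer to that sequence. Divide $h_\lambda$, $G_\lambda$, $e$ and $u$ by $\pm\Lambda$, and call the results $h$, $G$, $e$ and $u$. Choose the sign so that
\[
|h|\le1=h(\tau)\quad\text{for some }\tau,\qquad u=-\lambda h .
\]
By reflection and passage to a subsequence, we may assume $\tau\le1/2$ and $\tau\to\tau_*$.

The functions $G$ are equicontinuous, since $|G(c)|\le W_0(c)$, and they tend to zero in $L_2$ by \eqref{eq:L2}. Hence $\eps:=\|G\|_\infty+1/\Lambda\to0$. Let $\bar h(c)$ be the average of $h$ over $c$ with respect to $k\,dW_0$. Then $e(c)$ is the same average of $h-\zeta$, where $\zeta=\pm\cS/\Lambda+\E[h\mp\cS/\Lambda\,|X]$. Integration by parts and \eqref{eq:parts} give, with constants now free of $\lambda$,
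\begin{equation}\label{eq:small}
|\zeta|+|\partial_z\zeta|\le\eps F,\qquad|\bar h(c)|+|e(c)|\le F\min\{1,\eps/s(c)\}.
\end{equation}

\emph{Step 3: the first-order condition.}
Since $u$ is minimal at $\tau<1$, we have $u'(\tau)\ge0$. By \eqref{eq:small} and (C3), all terms of \eqref{eq:der} at $\tau$ are $o(1)$, except possibly that of the interval $[0,\tau]$. Therefore
\[
\langle k(\tau)m_0(\tau)\bar h(0,\tau)\rangle\le o(1).
\]
Suppose $\tau_*=0$. Then $m_0(\tau)\ge\rho_0-K\tau\ge\rho_0/2$ eventually, so
$\langle k(\tau)m_0(\tau)\{1-\bar h(0,\tau)\}\rangle\ge1/K$. This excludes $\tau=0$, where $\bar h(0,0)=1$. Since $0\le1-\bar h\le2$ and $\langle k(\tau)\one\{b>N\}\rangle\lesssim1/N$, it also shows that
\begin{equation}\label{eq:J}
J:=\langle k(\tau)e^{-b}m_0(\tau)\{1-\bar h(0,\tau)\}\rangle\ge1/K\qquad\text{if }\tau_*=0 .
\end{equation}
Whatever the value of $\tau_*$, we have $J\ge0$, the point $\tau$ is eventually interior, and $u'(\tau)=h'(\tau)=0$.

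\emph{Step 4: the second-order condition.}
Fix one element of the sequence and let $t\downarrow\tau$. Put $\delta_t=W_0((\tau,t])\ge\underline w(t-\tau)$. By \eqref{eq:der}, $u'(t)-u'(\tau)=D_1+D_2+D_3$, where
\begin{align*}
D_1&=\Big\langle k(t)\Big\{\int_{(t,1]}[e(t,r)-e(\tau,r)]\Gamma_t(dr)+\int_{[0,\tau)}[e(l,\tau)-e(l,t)]\Gamma_t(dl)\Big\}\Big\rangle,\\
D_2&=-\Big\langle k(\tau)\int_\tau^te(\tau,r)m(\tau,r)\,dr+k(t)\int_\tau^te(l,t)m(l,t)\,dl\Big\rangle,\\
D_3&=\Big\langle\int_{(t,1]}e(\tau,r)\Xi(dr)-\int_{[0,\tau)}e(l,\tau)\Xi(dl)\Big\rangle+R(t)-R(\tau),
\end{align*}
and $\Xi=k(t)\Gamma_t-k(\tau)\Gamma_\tau$.

As $h\ge0$ near $\tau$, \eqref{eq:small} gives $D_2\lesssim\eps(t-\tau)$.

For $D_3$, put $\sigma=\min\{1,\eps/W_0(\tau)\}$. By (P), the total variation of $\Xi$ is at most $Fk(\tau)(t-\tau)$, and so is its density within distance $\sqrt\eps$ of $\tau$. Outside that neighbourhood, $|e|\le F\sqrt\eps$. At the atom $l=0$, $|e|\le F\sigma$. In $R(t)-R(\tau)$, the change in $\partial_zk$ contributes at most $K(t-\tau)\sqrt\eps$, by \eqref{eq:short} and \eqref{eq:small}. The change in the indicator involves only intervals with an endpoint in $[\tau,t]$, and contributes at most $K(t-\tau)(\sqrt\eps+\sigma)$. Altogether,
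\[
|D_3|\lesssim(t-\tau)(\sqrt\eps+\sigma).
\]

Each square bracket in $D_1$ has the form $e(c')-e(c)$, where $c$ is the disjoint union of $c'$ and $(\tau,t]$. Since $e$ is an average,
\[
e(c')-e(c)=w\{e(c')-e(\tau,t)\},\qquad w=\frac{\int_\tau^tk\,dW_0}{\int_ck\,dW_0}.
\]
We have $e^{-b}\delta_t/s(c)\le w\le\min\{1,F\delta_t/s(c)\}$, and $\zeta$ oscillates by at most $\eps F|c|$ on $c$. Hence
\[
e(c')-e(c)\le-e^{-b}\{1-\bar h(c')\}\frac{\delta_t}{s(c)}+\sup_{[\tau,t]}(1-h)+\eps F\delta_t .
\]
The middle term, divided by $\delta_t$, tends to zero as $t\downarrow\tau$, because $h'(\tau)=0$. The first term is nonpositive. We retain it for the intervals to the right of $t$, using $s(c)\le1$, and for the atom $l=0$.

Since $u$ is minimal at $\tau$, the mean value theorem gives points $t\downarrow\tau$ with $u'(t)\ge0$. Dividing by $\delta_t$ along these points, we obtain
\[
0\le-\Big\langle k(\tau)e^{-b}\int_{(\tau,1]}\{1-\bar h(\tau,r)\}\Gamma_\tau(dr)\Big\rangle-\frac J{W_0(\tau)}+K(\sqrt\eps+\sigma).
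\]
By \eqref{eq:flow} and \eqref{eq:small}, the expression in angle brackets is at least $\rho_0\langle k(\tau)e^{-b}\rangle-o(1)$, which is bounded away from zero by Jensen's inequality. If $\tau_*>0$, then $\sigma\to0$, and we have a contradiction. If $\tau_*=0$, then $J/W_0(\tau)\to\infty$ by \eqref{eq:J} while $\sigma\le1$, again a contradiction. This proves the claim.

\emph{Step 5: the limit.}
Along a sequence $\lambda\downarrow0$, $h_\lambda$ converges weakly in $L_2(W_0)$ to a bounded $h_0$. Then $Ah_\lambda\to Ah_0$ pointwise and boundedly. Passing to the limit in \eqref{eq:tik} gives $A^*A(h_0-\cS)=0$ everywhere.

\textbf{Partly exact data.}
It suffices to apply the next lemma to each coordinate of $g=A^*S$.

\begin{lemma}\label{l:inv}
Assume (E). If $g$ has bounded variation and $\int g\,dW_0=0$, there is a function $h$ with $A^*Ah=g$ everywhere and $\|h\|_{BV}\lesssim\|g\|_{BV}$.
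\end{lemma}

\begin{proof}
On the Banach space of bounded Borel functions, write $A^*Ah+\int h\,dW_0=\bar\pi h+\mathcal Rh$. Here $\bar\pi(z)=\int\pi v\,dP_X$ has bounded variation and is bounded away from zero, and
\[
\mathcal Rh(z)=\Big\langle k(z)\int\one\{z\in c\}\bar h(c)M_x(dc)\Big\rangle-\int v(x,z)\E[h|X=x]P_X(dx)+\int h\,dW_0 .
\]
Since $M_x$ has bounded mass, $\|\mathcal Rh\|_{BV}\lesssim\|h\|_\infty$. Every bounded sequence has a subsequence converging weakly in $L_2(W_0)$. Along it, $\mathcal Rh$ converges uniformly by dominated convergence. So $\mathcal R$ is compact.

Suppose $\bar\pi h+\mathcal Rh=0$. Integrating against $h\,dW_0$ gives $P(Ah)^2+(\int h\,dW_0)^2=0$. The exact observations then force $h(z)=\E[h|X=x]$ for $P_X\times W_0$-almost all $(x,z)$. Thus $h=0$ almost everywhere, so $\mathcal Rh=0$, and so $h=0$ everywhere. By the Fredholm alternative, $\bar\pi+\mathcal R$ has a bounded inverse.

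If $\bar\pi h+\mathcal Rh=g$, integration against $W_0$ gives $\int h\,dW_0=0$, and therefore $A^*Ah=g$. The variation bound follows from $h=(g-\mathcal Rh)/\bar\pi$.
\end{proof}

\textbf{Positive definiteness.}
Suppose $\xi'\Se=0$ almost surely, and put $g=\xi'(\cS-h_0)-\E[\xi'(\cS-h_0)|X]$. Then $\E[g|O]=0$. Under (E), the exact observations give $g=0$ almost surely. Under (P), the same conclusion follows from Lemma~\ref{l:coer}(a), applied for almost every $(y,x)$ to $gk\,dW_0$. By (C2), $\xi=0$. \qed

\subsection{Linearization in the covariate distribution}

Let $P_W$, $\E_W$ and $A_W$ be the analogues of $P$, $\E$ and $A$ under $(\theta_0,W)$, and put $H=W-W_0$. For bounded $h$, we define a direction $h_W$, its primitive $G_W(t)=\int_{[0,t]}h_W\,dW$, and a distance $d(W)$.

Under (E), let $h_W=h$ and $d(W)=\|H\|_\infty$. Then $\|G_W-G_{W_0}\|_\infty\lesssim\|h\|_{BV}\|H\|_\infty$.

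Under (P), the function $\Phi(t)=\int_0^{W_0^{-1}(t)}h\,dW_0$ is Lipschitz with constant $\|h\|_\infty$. Let $G_W=\Phi\circ W$ and $h_W=dG_W/dW$. Then $h_{W_0}=h$, $|h_W|\le\|h\|_\infty$ and $|G_W-G_{W_0}|\le\|h\|_\infty|H|$. Let $d(W)$ be the Hellinger distance between the laws of $(X,C)$ under $P_W$ and $P$, that is,
\[
d(W)^2=\int\big\{W(c|x)^{1/2}-W_0(c|x)^{1/2}\big\}^2dM,\qquad W(c|x)=\frac{\int_cv\,dW}{a_W(x)} .
\]

\begin{lemma}\label{l:lin}
We have $\|H\|_2\lesssim d(W)$. Fix $\xi$, and let $\mathcal H$ consist of one bounded function under (P), or be a ball for $\|\cdot\|_{BV}$ under (E). Let $W_n$ be random distributions that give positive mass to every $C_i$ and satisfy $\|W_n-W_0\|_\infty\xrightarrow{p}0$. Then, uniformly in $h\in\mathcal H$, with $e=A(\xi'\cS-h)$,
\[
\Pn A_{W_n}(\xi'\cS-h_{W_n})=\Pn e-\int A^*e\,d(W_n-W_0)+O\{d(W_n)^{7/4}\}+o_p(n^{-1/2}),
\]
and $\Pn e=O_p(n^{-1/2})$.
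\end{lemma}

\begin{proof}
\emph{Step 1: distances.}
Put $\Delta=\Delta_H+\Delta_{G_W-G_{W_0}}$. We first show that
\begin{equation}\label{eq:74}
\|H\|_2\lesssim d(W),\qquad\int\omega(\Delta,s)\,dM\lesssim d(W)^{7/4}.
\end{equation}
Under (E), this follows from \eqref{eq:short} and \eqref{eq:omega}. Under (P), we have $H^x(c)=a_W(x)\{W(c|x)-W_0(c|x)\}$, so Lemma~\ref{l:coer} gives
\[
\|H\|_2^2\lesssim\int\|H^x\|_2^2\,dP_X\lesssim d(W)^2 .
\]
Also $\Delta\lesssim|H(l)|+|H(r)|+\|H\|_2$. By \eqref{eq:omega} and the boundedness of $m$, the intervals with $0<l<r<1$ contribute at most $K\|H\|_2^{7/4}$ to the integral. On the remaining intervals, Lemma~\ref{l:coer}(b) gives $\Delta\lesssim|H^x(c)|+\|H^x\|_2$. The second summand is handled by \eqref{eq:short}, \eqref{eq:omega} and Jensen's inequality. The first contributes at most $Kd(W)^2$, because $\omega(|t-t'|,t')\lesssim(\sqrt t-\sqrt{t'})^2$ and $W_0(c|x)$ is comparable to $s(c)$. Since $d$ is bounded, \eqref{eq:74} follows.

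\emph{Step 2: the mean.}
Let $\chi_W=\E_W[\xi'\cS-h_W|O]$ and $\kappa_W=\E_W[\xi'\cS-h_W|X]$. At exact observations, $\chi_W=\chi_{W_0}$. At censored ones, $\chi_W=N_W/Q_W$, with $0/0=0$, where
\[
Q_W=\frac{\int_ck\,dW}{\int_ck\,dW_0},\qquad N_W=\frac{\int_ck\,(\xi'\cS\,dW-dG_W)}{\int_ck\,dW_0}.
\]
We have $|N_W|\le FQ_W$, and \eqref{eq:parts} gives $|Q_W-1|+|N_W-N_{W_0}|\le F\Delta/s$. Since $\chi_W-\chi_{W_0}=N_W-N_{W_0}-\chi_W(Q_W-1)$, it follows that
\begin{equation}\label{eq:ratio}
|\chi_W-\chi_{W_0}|\le F\min(1,\Delta/s).
\end{equation}
Now $P_W(\chi_W-\kappa_W)=Pe=0$, and $X$ has the same law under $P_W$ and $P$. Therefore
\[
P(\chi_W-\kappa_W)=-P_We-P\big[\cens(Q_W/a_W-1)(\chi_W-\chi_{W_0})\big].
\]
As $|a_W-1|\lesssim\|H\|_2$, the last term is at most $K\int\omega(\Delta,s)\,dM$ in modulus, by \eqref{eq:int} and \eqref{eq:ratio}. Next, $\int u_e(x,\cdot)\,dW_0=0$, and the regularity of $u_e$ gives $|\int u_e(x,\cdot)\,dH|\lesssim d(W)$. Hence
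\[
P_We=\int\frac1{a_W(x)}\int u_e(x,\cdot)\,dH\;P_X(dx)=\int A^*e\,dH+O\{d(W)^2\}.
\]

\emph{Step 3: the empirical process.}
Define $\chi_W^\flat=N_W/\max(Q_W,1/2)$ at censored observations and $\chi_W^\flat=\chi_W$ at exact ones. Then
\[
|\chi_W-\chi_W^\flat|\le r_W:=\cens F\,(1-2Q_W)_+ .
\]
Since $(1-2Q)_+\le4\min\{1,(Q-1)^2\}$, we have $Pr_W+Pr_W^2\lesssim\int\omega(\Delta,s)\,dM$.

Apply Lemma~\ref{l:br} to both $W$ and $G_W$. Within a pair of classes, $\cens\chi_W^\flat$ and $r_W$ vary by at most $F\min(1,\Delta^*/s)$, where $\Delta^*$ is the sum of the two class bounds, and $\kappa_W$ varies by at most $K\eps$. By \eqref{eq:int} and \eqref{eq:omega}, each of these three families is covered by $e^{K/\eps}$ brackets of $L_2(P)$-size $K\eps\sqrt{\log(1/\eps)}$. Their bracketing integrals are finite, so they are Donsker. Balls of functions of bounded variation are also Donsker, which gives $\sup_{h}|\Pn e|=O_p(n^{-1/2})$.

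The functions $\chi_W^\flat-\chi_{W_0}$, $\kappa_W-\kappa_{W_0}$ and $r_W$ tend to zero in $L_2(P)$ as $\|H\|_\infty\to0$, uniformly in $h$. By asymptotic equicontinuity, applying $\Pn-P$ to any of them at $W=W_n$ gives $o_p(n^{-1/2})$. Finally,
\[
|(\Pn-P)(\chi_{W_n}-\chi_{W_n}^\flat)|\le(\Pn+P)r_{W_n}\le Kd(W_n)^{7/4}+o_p(n^{-1/2}).
\]
Together with Step 2, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

At censored observations, put $q_{\theta,W}=p_{\theta,W}/p_{\theta_0,W_0}$. Suppose that $|\theta-\theta'|\le\eps$ and that $W,W'$ belong to the same class in Lemma~\ref{l:br}. By \eqref{eq:sup} and \eqref{eq:parts},
\begin{equation}\label{eq:q}
|q_{\theta,W}-q_{\theta',W'}|\le F(\Delta^*+\eps)/s
\end{equation}
for $\theta,\theta'$ near $\theta_0$. The same bound holds on all of $\Theta$ with $e^{Kb}$ in place of $F$.

\begin{lemma}\label{l:cons}
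If $\pl(\theta_n)\ge\pl(\theta_0)-o_p(n)$, then $\theta_n\xrightarrow{p}\theta_0$, and $W_n=\Wh(\cdot;\theta_n)$ satisfies $\|W_n-W_0\|_\infty\xrightarrow{p}0$.
\end{lemma}

\begin{proof}
The functions $\cens\log\{(1+q_{\theta,W})/2\}$ have the integrable envelope $\cens\{Kb+\log(1/s)\}$. The global version of the bound \eqref{eq:q} tends to zero in probability as $\eps\to0$, uniformly over the classes. So these functions have finite $L_1(P)$-bracketing numbers and form a Glivenko--Cantelli class.

We use two standard inequalities for a likelihood ratio $q$. First, $\log\{(1+q)/2\}\ge\frac12\log q$. Second, $-P\log\{(1+q)/2\}$ is at least a constant times the squared Hellinger distance between $q\,dP$ and $dP$. We give the distributions on $\Omega$ the weak topology, so the parameter space is compact. Weak convergence to the continuous function $W_0$ implies uniform convergence.

\emph{Case (P).}
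Comparison with $(\theta_0,W_0^n)$ and Lemma~\ref{l:mesh} give $\Pn\log q_{\theta_n,W_n}\ge-o_p(1)$. Hence the Hellinger distance of $p_{\theta_n,W_n}$ from the truth tends to zero in probability. This distance is continuous in $(\theta,W)$ by Scheff\'e's lemma, because the endpoints in $(0,1)$ have densities. If it vanishes, apply Lemma~\ref{l:coer}(a) to $k_\theta\,dW/a_{\theta,W}-k\,dW_0$ for almost every $(y,x)$. It follows that $(Y,X,Z)$ has its true law, so $(\theta,W)=(\theta_0,W_0)$ by (C2). Compactness finishes this case.

\emph{Case (E).}
Divide $\Omega$ into $N$ equal bins $B$, with $N$ large and fixed. Let $\eps_N$ denote deterministic quantities that tend to zero as $N\to\infty$. With probability tending to one, each bin contains $n_B\ge1$ exact values, all distinct. Let $U_B$ be their empirical distribution, let $\delta_N=\max_BW_0(B)$, and put
\[
\widetilde W=(1-\delta_N)\sum_BW_0(B)U_B+\delta_NW_0^n\in\mathcal W_n .
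\]
Then $\|\widetilde W-W_0\|_\infty\le2\delta_N$ and $|\log a_{\widetilde W}|\lesssim\delta_N$. At censored sample points, $Q_{\widetilde W}\ge\delta_Ne^{-b}$, and so
\[
-\log Q_{\widetilde W}\le2\{b+\log(1/\delta_N)\}|Q_{\widetilde W}-1|\le\delta_N\log(1/\delta_N)\,F/s .
\]
On the other hand, concavity of the logarithm bounds the sum of $\log W_n\{Z_i\}$ over the exact values in $B$ by $n_B\log\{W_n(B)/n_B\}$. Extend $q_{\theta,W}$ to an exact observation in $B$ by
\[
q_{\theta,W}=\frac{k_\theta(Y,X,Z)\,W(B)}{a_{\theta,W}(X)\,k(Y,X,Z)\,W_0(B)} .
\]
The inequality $\ell_n(\theta_n,W_n)\ge\ell_n(\theta_0,\widetilde W)-o_p(n)$ now yields $\Pn\log q_{\theta_n,W_n}\ge-\eps_N-o_p(1)$. The Glivenko--Cantelli property persists for the extended functions. Indeed, their exact part has an integrable envelope, and it depends on $W$ only through finitely many bin masses and the function $a_{\theta,W}$, which varies by at most $K\eps$ within a class. Hence
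\begin{equation}\label{eq:bin}
P\log\{(1+q_{\theta_n,W_n})/2\}\ge-\eps_N-o_p(1).
\end{equation}

Consider the experiment in which an exact value is replaced by its bin, marked as exact. Such an outcome has density $\int_B\pi k_\theta\,dW/a_{\theta,W}$. The logarithm of its likelihood ratio differs from $\log q_{\theta,W}$ by at most $2b/N+{\rm osc}_B\log\pi(X,\cdot)$. This bound has expectation $\eps_N$, because $\pi(x,\cdot)\ge\pi_0$ has only countably many discontinuities and $W_0$ is continuous. By \eqref{eq:bin}, the fitted and true laws in this experiment are within $\eps_N+o_p(1)$ in total variation.

The density $\int_B\pi k_\theta\,dW/a_{\theta,W}$ is the density of $(Y,X,\text{bin of }Z)$ times a factor between $\inf_B\pi$ and $\sup_B\pi$. Dividing by this factor shows that the fitted and true laws of $(Y,X,\text{bin of }Z)$ are also within $\eps_N+o_p(1)$. Since $N$ is arbitrary, the fitted law of $(Y,X,Z)$ converges weakly in probability to the true law. This law is continuous in $(\theta,W)$, so (C2) and compactness finish the proof.
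\end{proof}

The lemma applies to $\hat\theta_n$. It also applies to every $\theta_n\xrightarrow{p}\theta_0$, because $\pl$ is Lipschitz with constant $K\sum_ib(Y_i)$. It remains to prove that
\begin{equation}\label{eq:drate}
d(W_n)=O_p(\eps_n+|\theta_n-\theta_0|),
\end{equation}
where $\eps_n=n^{-1/3}(\log n)^{1/6}$ under (P) and $\eps_n=n^{-1/2}$ under (E).

\textbf{The rate under (P).}
Consider the densities $(1+q_{\theta,W})/2$ with respect to $P$, for $\theta$ near $\theta_0$. They are at least $1/2$, so a bracket of width $D$ has squared Hellinger size at most $KP\min(D,D^2)$. For the brackets given by \eqref{eq:q}, this is at most
$K\int\omega(\Delta^*+\eps,s)\,dM\lesssim\eps^2\log(1/\eps)$.
The Hellinger bracketing entropy therefore satisfies $\mathcal E(t)\lesssim t^{-1}\{\log(2+1/t)\}^{1/2}$.

Theorem 1 of Wong and Shen (1995) provides constants $c_1,\dots,c_4>0$ with the following property. If $\int_0^{\sqrt2\eps}\mathcal E(t/c_3)^{1/2}dt\le c_4\sqrt n\eps^2$, then, outside an event of probability at most $4e^{-c_2n\eps^2}$, every density in the class at Hellinger distance at least $\eps$ from the truth has loglikelihood ratio below $-c_1n\eps^2$. The entropy condition holds for all $\eps\ge K\eps_n$. Apply the theorem with $\eps=2^jK\eps_n$, $j\ge0$, and sum the probabilities. With probability tending to one,
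\[
\ell_n(\theta,W)-\ell_n(\theta_0,W_0)\le-n\,d_H(\theta,W)^2/K\quad\text{whenever }d_H(\theta,W)\ge K\eps_n,
\]
where $d_H(\theta,W)$ is the Hellinger distance of $p_{\theta,W}$ from the truth. By Lemma~\ref{l:mesh} and a Taylor expansion in $\theta$,
\[
\ell_n(\theta_n,W_n)\ge\ell_n(\theta_n,W_0^n)\ge\ell_n(\theta_0,W_0)-O_p(\log n+n|\theta_n-\theta_0|^2).
\]
Thus $d_H(\theta_n,W_n)=O_p(\eps_n+|\theta_n-\theta_0|)$. Marginalizing to $(X,C)$ cannot increase this distance. Replacing $\theta_n$ by $\theta_0$ multiplies the marginal density by $\exp\{O(|\theta_n-\theta_0|)\}$. This proves \eqref{eq:drate}.

\textbf{The rate under (E).}
The likelihood \eqref{eq:lik} is unchanged when $W$ is multiplied by a constant. For bounded $h$ and small $|t|$, the measure $(1+t\Pi_{W_n}h)\,dW_n$ is a multiple of an element of $\mathcal W_n$. The derivative of $\ell_n(\theta_n,\cdot)$ along this path therefore vanishes at $t=0$. By Lemma~\ref{l:mesh},
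\begin{equation}\label{eq:self}
\sup_{\|h\|_\infty\le1}\big|\Pn\{\E_{\theta_n,W_n}[h|O]-\E_{\theta_n,W_n}[h|X]\}\big|=O_p(\eta_n).
\end{equation}
This holds in both regimes and for any $\theta_n\in\Theta$. The $\theta$-derivatives of these conditional means are bounded by $Kb$, so $\Pn A_{W_n}h=O_p(\eta_n+|\theta_n-\theta_0|)$ uniformly in $\|h\|_\infty\le1$.

By Lemma~\ref{l:inv}, the solutions $h_z$ of $A^*Ah_z=\one_{[0,z]}-W_0(z)$, $z\in\Omega$, lie in a ball for $\|\cdot\|_{BV}$. Lemma~\ref{l:lin}, with $\xi=0$, gives
\[
\|W_n-W_0\|_\infty\le O_p(n^{-1/2}+|\theta_n-\theta_0|)+K\|W_n-W_0\|_\infty^{7/4}.
\]
By consistency, the last term can be absorbed into the left side. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

Construct $h_W$ and $G_W$ from $h_0$, coordinate by coordinate. For small vectors $t$, put
\[
dW^t=(1-t'h_W)\,dW,\qquad L(t,\theta,W)=\log(p_{\theta+t,W^t}/p_{\theta,W}).
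\]
At an exact observation the factor $W\{Z\}$ cancels, and $L$ is defined with that factor removed. We have $L(0,\theta,W)=0$ and $\partial_tL(0,\theta_0,W)=A_W(\cS-h_W)$.

At a censored observation with $W(c)>0$, the entries of $\partial_t^2L$ and $\partial_\theta\partial_tL$ are polynomials in ratios of the following kind. The numerator is the integral over $c$ of a $\theta$-derivative of $k_{\theta+t}$, of order at most two, against $W^t$ or $G_W$. The denominator is $\int_ck_{\theta+t}\,dW^t$. The normalizing factor contributes similar ratios, with $v_{\theta+t}$ and $\Omega$. All these ratios are bounded by $Kb^2$. Apply \eqref{eq:sup} and \eqref{eq:parts} to the numerators and denominators, as in \eqref{eq:ratio}. The two matrices then differ from their values at $(0,\theta_0,W_0)$ by at most
\[
F\,(1+\cens/s)\,(|t|+|\theta-\theta_0|+\|W-W_0\|_\infty).
\]
At exact observations the same bound follows directly from (C1). The factor $F(1+\cens/s)$ is integrable. By the information identity for the parametric family $(t,\theta)\mapsto(\theta+t,W_0^t)$, the means of the two matrices at $(0,\theta_0,W_0)$ are $-P[\Se\Se']$ and $-P[\Se S']$. Both equal $-\Ie$, by Theorem~\ref{thm:lfd}.

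Let $\theta_n\xrightarrow{p}\theta_0$, $t_n\xrightarrow{p}0$ and $W_n=\Wh(\cdot;\theta_n)$. We have $A^*\Se=0$ and $\eps_n^{7/4}=o(n^{-1/2})$. So Lemma~\ref{l:lin} and \eqref{eq:drate} give
\[
\Pn\partial_tL(0,\theta_0,W_n)=\Pn\Se+o_p(n^{-1/2}+|\theta_n-\theta_0|).
\]
The measure $(1-t_n'\Pi_{W_n}h_{W_n})\,dW_n$ is a multiple of an element of $\mathcal W_n$. By Lemma~\ref{l:mesh}, using it in place of $W_n^{t_n}$ changes the loglikelihood by $O_p(n\eta_n|t_n|)=o_p(\sqrt n|t_n|)$. A Taylor expansion of $L$ therefore yields
\begin{multline*}
\pl(\theta_n+t_n)-\pl(\theta_n)\ge n\,t_n'\Pn\Se-n\,t_n'\Ie(\theta_n-\theta_0)-\frac n2t_n'\Ie t_n\\
+o_p\big\{(1+\sqrt n|t_n|+\sqrt n|\theta_n-\theta_0|)^2\big\}.
\end{multline*}
Apply this first from $\theta_0$ with step $t_n$, and then from $\theta_0+t_n$ with step $-t_n$. The resulting lower and upper bounds agree, which proves \eqref{eq:profile}.

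Let $V$ be an affine subspace containing $\theta_0$, and let $\hat\theta_n^V$ maximize $\pl$ over $\Theta\cap V$. It is consistent by Lemma~\ref{l:cons}. Let $\theta_n^V$ be the projection of $\theta_0+\Ie^{-1}\Pn\Se$ onto $V$, in the inner product defined by $\Ie$. Inserting \eqref{eq:profile} into $\pl(\hat\theta_n^V)\ge\pl(\theta_n^V)$ gives
\[
n|\hat\theta_n^V-\theta_n^V|^2=o_p\big\{(1+\sqrt n|\hat\theta_n^V-\theta_n^V|)^2\big\}.
\]
Hence $\hat\theta_n^V=\theta_n^V+o_p(n^{-1/2})$. Taking $V$ to be the whole space proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor}, evaluate \eqref{eq:profile} at $\hat\theta_n$, at $\hat\theta_n+\xi/\sqrt n$ and at $\hat\theta_n^V$. The first claim follows by subtraction. The statistic $2\{\pl(\hat\theta_n)-\pl(\hat\theta_n^V)\}$ equals, up to $o_p(1)$, the squared $\Ie$-distance from $\sqrt n\,\Ie^{-1}\Pn\Se$ to $V-\theta_0$. This has the stated chi-squared limit. \qed

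\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

With $\vartheta$ absent, $\E[\cS|X,Z]=0$ and $S=\E[\cS|O]$. Put $\bar z(O)=\E[Z|O]$. At a censored observation, the formula for $\bar z$ extends smoothly to real $y$, with derivative ${\rm Cov}\{Z,\psi(\eta)|O\}/\phi_0$. By (C3), this derivative is nonzero and has the sign of $\gamma_0\psi'$. At an exact observation, $\bar z$ does not depend on $y$. The intercept coordinate of $\cS$ is $\psi'(\eta)\{Y-\E[Y|X,Z]\}/\phi_0$. Therefore
\begin{equation}\label{eq:nonorth}
P[S_\alpha\bar z]=\E\Big[\frac{\psi'(\eta)}{\phi_0}\,{\rm Cov}(Y,\bar z\,|X,Z,C)\Big]\ne0,
\end{equation}
since the integrand has the sign of $\gamma_0$ at censored observations and vanishes at exact ones. Thus $S$ is not orthogonal to the nuisance score $\bar z-\E Z$, and so $Ah_0\ne0$. The first claim follows from $\mathcal I-\Ie=P[(Ah_0)(Ah_0)']$.

Suppose now that $\|\Wh(\cdot;\theta)-W_0\|_\infty\xrightarrow{p}0$ for each $\theta$ near $\theta_0$. Take $\theta_n=\theta$ and $h(z)=z$ in \eqref{eq:self}. The argument for \eqref{eq:ratio} lets us replace $\Wh$ by $W_0$ with error $o_p(1)$. The law of large numbers then gives
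\[
P\,\E_{\theta,W_0}[Z|O]=\int z\,dW_0\qquad\text{for all $\theta$ near $\theta_0$}.
\]
Differentiating at $\theta_0$ yields $0=P\,{\rm Cov}(\cS,Z|O)=\E[\cS Z]-P[S\bar z]=-P[S\bar z]$. This contradicts \eqref{eq:nonorth}. \qed

\end{document}
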